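# Convergence of a Continuous-Time Distributed Algorithm for Indefinite Quadratic Programming with Local Polyhedral Constraints over Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Liu proved that a projection-type multi-agent network solves a decomposable quadratic program over an undirected graph if $2Q+C^TC+L$ is positive definite. This condition forces the objective to be strictly convex on the feasible set. We analyze the same network without convexity. Suppose that the problem has a solution, the local sets are polyhedral, the digraph is strongly connected and weight-balanced, and the coupling exceeds an explicit threshold. Then every trajectory whose integral states sum to zero converges exponentially to consensus on a Karush-Kuhn-Tucker (KKT) point, and the stable equilibria correspond exactly to the local minimizers. For almost all linear terms and inequality right-hand sides, almost every such trajectory tends to a strict local minimizer. For Hessians of norm at most one, the threshold is worst-case optimal up to an absolute factor. For arbitrary closed convex sets and connected undirected graphs, positive definiteness of $Q+C^TC+L$ gives convergence to the global optimum without a constraint qualification.

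**Keywords:** Indefinite quadratic programming, multi-agent network, directed graph, consensus, Lyapunov method

## 1 Introduction

In distributed optimization, agents with private objectives and constraints seek a common decision by communicating with their neighbors. For convex problems on undirected graphs, continuous-time networks combining projection with integral feedback are well understood [2, 3]. Zhao and Liu [1, Theorem 4] allowed indefinite local quadratic objectives, provided that $2Q+C^TC+L$ is positive definite. Here $Q$, $C$ and $L$ are the objective, constraint and Laplacian matrices. Since $C$ and $L$ vanish on feasible directions, the overall problem is then still strictly convex.

Other work treats nonconvexity, private constraints and one-way communication in various combinations. Flows on balanced digraphs are studied in [4, 5] for unconstrained convex problems. The fixed-step method of [6] allows private constraints on digraphs, with convex objectives. The method of [7] allows nonconvex objectives on digraphs, with a constraint set known to all agents. For nonconvex problems with polyhedral constraints, Zhang and Luo [8] proved convergence of a smoothed augmented Lagrangian method. Lin, Yang, Chen and Ma [9] recently analyzed fixed-penalty ADMM under a subtransversality condition. Both methods apply the constraint matrix and its transpose, so in a network they need two-way links. The centralized projection flow for indefinite quadratic programs is studied in [10]. Saddle avoidance by a primal-dual method without local inequality constraints is proved in [11].

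This paper leaves the network of [1] unchanged and improves its convergence theorem in two ways.

- **Theorem 3** removes the definiteness condition and allows weight-balanced digraphs, for polyhedral local sets and sufficiently strong coupling. It gives exponential convergence to a KKT point and, generically, to a strict local minimizer. To our knowledge, no earlier constant-gain method has such guarantees for nonconvex objectives and private constraints on directed graphs.
- **Theorem 4** keeps the undirected graphs and general convex sets of [1], and replaces $2Q$ by $Q$. It contains the theorem of [1].

On a digraph the network is not the saddle-point flow of the augmented Lagrangian, so the descent estimates in [8, 9] do not apply. Our Lyapunov function adds a duality gap to a filtered copy of itself, which cancels the skew part of $L$. Several ingredients come from earlier work. The combination of a duality gap, a Moreau envelope and an error bound follows [8]; see also [12]. The decrease of a convex function along Laplacian dynamics on balanced digraphs is used in [13]. Pairing a monotone nonlinearity with a filtered signal is the idea of Zames and Falb [14].

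Section 2 states the problem and an error bound. Section 3 proves the two theorems. Section 4 gives examples that test their conditions, and Section 5 concludes.

## 2 Distributed Optimization and Optimality Condition

### 2.1 Problem Formulation

A network of $m\ge2$ agents is to solve

$$
\text{minimize } \sum_{i=1}^m f_i(x)\quad\text{subject to } C_ix=d_i,\ \ x\in\Omega_i,\quad i=1,\dots,m. \tag{1}
$$

Here $f_i(x)=\frac12x^TQ_ix+q_i^Tx$, each $Q_i$ is symmetric, and each $\Omega_i\subset\mathbb R^n$ is closed and convex. Throughout, (1) has an optimal solution, and the graph is strongly connected and weight-balanced (Appendix A). Connected undirected graphs are a special case.

### 2.2 Equivalent Optimization Problem

Stack the local estimates as $y=(y^1,\dots,y^m)\in\mathbb R^{mn}$. Let $Q$ and $C$ be block diagonal with blocks $Q_i$ and $C_i$, and let $q$ and $d$ be the stacked vectors. Put $\Omega=\prod_i\Omega_i$, $L=L_m\otimes I_n$ and $f(y)=\frac12y^TQy+q^Ty$. Problem (1) amounts to minimizing $f$ over

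$$X=\{y\in\Omega: Cy=d,\ Ly=0\}.$$

Translating every $y^i$ by a common solution of the equations $C_ix=d_i$ preserves the form of the problem and of the network below. We therefore take $d=0$ in the analysis. Define

$$M=C^TC+L,\qquad S=\tfrac12(M+M^T),\qquad \mathcal K=\ker C\cap\ker L .$$

Then $X=\Omega\cap\mathcal K$. Write $y^\perp$ for the orthogonal projection of $y$ onto $\mathcal K^\perp$. Since the graph is balanced,

$$y^TMy=y^TSy=\|Cy\|^2+\tfrac12\sum_{i,j}a_{ij}\|y^i-y^j\|^2 .$$

Hence $M$, $M^T$ and $S$ all have kernel $\mathcal K$ and range $\mathcal K^\perp$. The *coupling strength* $\kappa$ is the smallest positive eigenvalue of $S$, so that

$$y^TMy\ge\kappa\|y^\perp\|^2. \tag{2}$$

We also put $\ell=\|Q\|=\max_i\|Q_i\|$.

### 2.3 Optimality Condition

Let $\phi=P_\Omega$ be the projection onto $\Omega$, and let $N$ denote a normal cone (Appendix B). We call $x\in X$ a *KKT point* if $-\nabla f(x)\in N_X(x)$. For polyhedral $\Omega$ we have $N_X(x)=N_\Omega(x)+\mathcal K^\perp$. In that case $x$ is a KKT point if and only if

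$$x\in\mathcal K,\qquad x=\phi(x-\nabla f(x)-\zeta)\quad\text{for some }\zeta\in\mathcal K^\perp. \tag{3}$$

The following error bound is known; see [15] and [8, Theorem 4.1].

**Lemma 1.** *If $\Omega$ is polyhedral, there is a constant $\sigma$, independent of the objective and the edge weights, such that*

$$\|\phi(c-\mu)-P_X(c)\|\le\sigma\|\phi(c-\mu)^\perp\|\qquad\text{for all }c\in\mathbb R^{mn},\ \mu\in\mathcal K^\perp. \tag{4}$$

**Proof.** Put $X_r=\{y\in\Omega:y^\perp=r\}$, so that $X_0=X$. If $u=\phi(c-\mu)$, then $c-u\in N_\Omega(u)+\mathcal K^\perp$. Hence $u=P_{X_r}(c)$ with $r=u^\perp$.

The map $(c,r)\mapsto P_{X_r}(c)$ has a convex domain. Its graph is described by $u\in X_r$ and $c-u\in N_\Omega(u)+\mathcal K^\perp$, so it is a union of polyhedra, one for each face of $\Omega$. A map with a convex graph is affine. Our map is therefore affine on each of finitely many polyhedra covering its domain, and so is Lipschitz. Comparing $r=u^\perp$ with $r=0$ gives (4). ∎

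**Remark 2.1.** If the $\Omega_i$ are boxes and there are no equality constraints, one can take $\sigma^2=m$. The problem separates by coordinates, so let $n=1$. Then $P_{X_r}(c)=t\mathbf 1+r$, where $t$ is the mean of $c$ clipped to the interval $\bigcap_i(\Omega_i-r^i)$. Passing from $r$ to $0$ moves the endpoints, and hence $t$, by at most $\max_i|r^i|$. Since $\sum_ir^i=0$, we have $m\max_i|r^i|^2\le(m-1)\|r\|^2$. Thus $\|P_{X_r}(c)-P_X(c)\|^2\le m\|r\|^2$.

## 3 Continuous-time Distributed Algorithm and Consensus Analysis

### 3.1 Model Description

The network of [1] is

$$
\begin{cases}
\dot y=2\big[-y+\phi\big(y-\nabla f(y)-C^T(v+Cy-d)-z-Ly\big)\big],\\
\dot v=Cy-d,\\
\dot z=Ly .
\end{cases}\tag{5}
$$

Agent $i$ needs only its own data and $\sum_ja_{ij}(y^i-y^j)$, so (5) also runs on a digraph. A state is *admissible* if $\sum_iz^i=0$. This is the initialization $z(0)\in\operatorname{range}L$ used in [1], and the flow preserves it. Stability and "almost every" refer to the space of admissible states. The right-hand side is globally Lipschitz, so solutions are unique and exist for all time.

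Put $\zeta=C^Tv+z$. The map $(y,v,z)\mapsto(y,\zeta)$ sends the admissible states linearly onto $\mathbb R^{mn}\times\mathcal K^\perp$, and (5) becomes

$$
\dot y=2(u-y),\qquad \dot\zeta=My, \tag{6}
$$

where

$$u=\phi(c-\mu),\qquad c=y-\nabla f(y),\qquad \mu=\zeta+My\in\mathcal K^\perp .$$

The equilibria of (6) are the solutions $(x,\zeta)$ of (3).

Since $M$ is invertible on $\mathcal K^\perp$, both $Cy$ and $Ly$ are fixed linear functions of $My=\dot\zeta$. So the increments of $v$ and $z$ are fixed linear functions of the increment of $\zeta$. It therefore suffices to study convergence and stability for (6).

### 3.2 Consensus Analysis for Arbitrary Symmetric Q

Put $p=(1+\ell)^2$. With $\psi$ as in Appendix B, define

$$G(c,\mu)=\psi_\Omega(c-\mu)-\psi_X(c),\qquad E(y)=\min_{x\in X}\Big\{f(x)+\frac p2\|x-y\|^2\Big\}.$$

For $\mu\in\mathcal K^\perp$, the functions maximized in $\psi_\Omega(c-\mu)$ and $\psi_X(c)$ agree on $X$. Hence

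$$G(c,\mu)\ge0,\quad\text{with equality if }\phi(c-\mu)\in\mathcal K. \tag{7}$$

Since $p>\ell$, the minimizer $\hat x(y)$ in $E$ is unique and Lipschitz in $y$, and $\nabla E(y)=p(y-\hat x(y))$; see [12].

For the analysis only, append to (6) the filter

$$\dot{\bar c}=\eta,\qquad \eta=c-\bar c .$$

On the space of triples $(y,\zeta,\bar c)\in\mathbb R^{mn}\times\mathcal K^\perp\times\mathbb R^{mn}$, consider

$$\Phi=G(c,\mu)+G(\bar c,\zeta)+2\|\eta\|^2+44p\,E(y). \tag{8}$$

**Lemma 2.** *Suppose that (4) holds and*

$$\kappa\ge56(1+\ell)^4\sigma^2. \tag{9}$$

*Then*

$$\dot\Phi\le-p\|u-y\|^2-\tfrac12\|\eta\|^2-\tfrac{\kappa}{56}\|u^\perp\|^2. \tag{10}$$

**Proof.** Write $\varepsilon=\|u-P_X(c)\|$, $\hat u=\phi(\bar c-\zeta)$ and $U=G(c,\mu)+G(\bar c,\zeta)$. Then

$$\dot U=\langle u-P_X(c),\dot c\rangle-\langle u,\dot\mu\rangle+\langle\hat u,\eta-\dot\zeta\rangle-\langle P_X(\bar c),\eta\rangle .$$

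Because $\dot\zeta=\mu-\zeta$, we have $\eta-\dot\zeta=(c-\mu)-(\bar c-\zeta)$. Monotonicity of $\phi$ therefore gives

$$\langle\hat u,\eta-\dot\zeta\rangle\le\langle u,\eta-\dot\zeta\rangle .$$

Moreover,

$$\dot\mu+\dot\zeta=2My+M\dot y=2Mu .$$

Thus $M$ enters only through $u^TMu$, where its skew part vanishes. Using (2), we obtain

$$
\begin{aligned}
\dot U&\le\langle u-P_X(c),\dot c+\eta\rangle+\langle P_X(c)-P_X(\bar c),\eta\rangle-2u^TMu\\
&\le\varepsilon^2+\tfrac12\|\dot c\|^2+\tfrac32\|\eta\|^2-2\kappa\|u^\perp\|^2 .
\end{aligned}
$$

Also $\frac{d}{dt}\|\eta\|^2=2\langle\eta,\dot c-\eta\rangle\le\|\dot c\|^2-\|\eta\|^2$, and $\|\dot c\|^2\le4p\|u-y\|^2$. Hence

$$\frac d{dt}\big(U+2\|\eta\|^2\big)\le\varepsilon^2+10p\|u-y\|^2-\tfrac12\|\eta\|^2-2\kappa\|u^\perp\|^2. \tag{11}$$

To estimate $\dot E$, put $g=y-P_X(c)$ and $k=y-\hat x(y)$. The optimality conditions for $P_X(c)$ and $\hat x=\hat x(y)$ read

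$$g-\nabla f(y)\in N_X(P_X(c)),\qquad pk-\nabla f(\hat x)\in N_X(\hat x).$$

Monotonicity of $N_X$ gives $\langle g-pk-Qk,\,k-g\rangle\ge0$. Since $\|Qk\|\le\ell\|k\|$ and $p/2\ge\ell+\ell^2/2$, it follows that

$$(1+p)\langle g,k\rangle\ge\|g\|^2+(p-\ell)\|k\|^2-\ell\|g\|\|k\|\ge\tfrac12\|g\|^2+\tfrac p2\|k\|^2 .$$

Now use $2p\ge1+p$ and $\|g\|^2\ge\frac12\|u-y\|^2-\varepsilon^2$ to get

$$
\begin{aligned}
\dot E&=2p\langle k,u-P_X(c)-g\rangle\le2p\|k\|\varepsilon-\tfrac12\|g\|^2-\tfrac p2\|k\|^2\\
&\le2p\varepsilon^2-\tfrac12\|g\|^2\le\tfrac52p\varepsilon^2-\tfrac14\|u-y\|^2 .
\end{aligned}\tag{12}
$$

Add $44p$ times (12) to (11). By (4) and (9), the resulting terms in $\varepsilon$ satisfy

$$(1+110p^2)\varepsilon^2\le111p^2\sigma^2\|u^\perp\|^2\le\tfrac{111}{56}\kappa\|u^\perp\|^2 .$$

This proves (10). ∎

**Theorem 3.** *Let the $Q_i$ be arbitrary symmetric matrices and the $\Omega_i$ polyhedra, possibly unbounded. Suppose that (1) has an optimal solution, the digraph is strongly connected and weight-balanced, and (9) holds with $\sigma$ from Lemma 1.*

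*(a) There is $\rho>0$ such that every admissible trajectory of (5) converges to an equilibrium with error $O(e^{-\rho t})$. In particular, the agents reach consensus at a KKT point of (1).*

*(b) An admissible equilibrium is Lyapunov stable if and only if its $y$-component is a local minimizer of $f$ on $X$.*

*(c) Write $\Omega=\{y:Ay\le b\}$ and fix $A,Q,C,d$. For all $(q,b)$ outside a Lebesgue-null set, whenever the hypotheses above hold, almost every admissible trajectory reaches consensus at a strict local minimizer.*

**Proof.** We check the hypotheses of Lemma 5 in Appendix C for the vector field $F=(2(u-y),My,\eta)$ of the extended system.

The field $F$ is continuous and piecewise affine. The function $\Phi$ has a Lipschitz gradient, and $\Phi\ge44p\min_Xf$ by (7). Since $\|My\|\le\|M\|(\|u^\perp\|+\|u-y\|)$, inequality (10) gives $\dot\Phi\le-K_0\|F\|^2$ for some $K_0>0$.

At a zero of $F$, we have $u=y=x$ for a KKT point $x$, together with $\mu=\zeta$ and $\bar c=c$. The first three terms of (8) are then at their minimum value $0$. Also $\hat x(x)=x$. Thus

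$$\nabla\Phi=0\quad\text{and}\quad\Phi=44p\,f(x)\qquad\text{at every zero of }F. \tag{13}$$

Lemma 5 now applies and proves (a).

(b) The variable $\bar c$ is a stable filter driven by $y$, so appending it does not affect stability. By Lemma 5, it suffices to show that an equilibrium $(x,\zeta,c)$ is a local minimizer of $\Phi$ exactly when $x$ is a local minimizer of $f$ on $X$.

Suppose that $x$ is a local minimizer. For $y$ near $x$, the point $\hat x(y)\in X$ is near $x$, so $E(y)\ge f(\hat x(y))\ge f(x)$. By (7) and (13), $\Phi$ has a local minimum at the equilibrium.

Conversely, suppose that there are points $y'\in X$ tending to $x$ with $f(y')<f(x)$. Put

$$c'=y'-\nabla f(y'),\qquad x'=P_X(c'),\qquad s=c-x,\qquad s'=c'-x' .$$

Then $s'\in N_X(x')$ and $s'\to s$. The polyhedron $X$ has finitely many normal cones, all closed, so eventually $s\in N_X(x')$. As $s\in N_X(x)$ too, we get $\langle s,x'-x\rangle=0$. The vector $s-\zeta\in N_\Omega(x)$ is then orthogonal to $x'-x$, and hence belongs to $N_\Omega(x')$.

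Consider the following polyhedral system in $\zeta'$:

$$\zeta'\in\mathcal K^\perp,\qquad s'-\zeta'\in N_\Omega(x').$$

It is solvable because $s'\in N_X(x')$. We have just shown that $\zeta$ solves it when $s'$ is replaced by $s$. Hoffman's bound, applied to each of the finitely many cones, gives a solution with $\|\zeta'-\zeta\|=O(\|s'-s\|)$.

For this solution $\phi(c'-\zeta')=x'\in\mathcal K$, so $G(c',\zeta')=0$. The states $(y',\zeta',c')$ tend to the equilibrium, and at these states

$$\Phi=44p\,E(y')\le44p\,f(y')<44p\,f(x).$$

The equilibrium is therefore not a local minimizer of $\Phi$.

(c) The translation in Section 2.2 can be chosen independently of $(q,b)$, and so preserves null sets. Let $(x,\zeta)$ be an equilibrium and $J$ the set of inequalities active at $x$. For some $\alpha\ge0$,

$$Qx+\zeta+A_J^T\alpha=-q,\qquad A_Jx=b_J. \tag{14}$$

This is a square linear system in $(x,\zeta,\alpha)\in\mathcal K\times\mathcal K^\perp\times\mathbb R^J$. If it is singular, it is solvable only for a null set of $(q,b)$. If it is nonsingular, a component of $\alpha$ vanishes only for a null set of $(q,b)$. Discard these sets for every $J$.

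For the remaining data, (6) has finitely many equilibria, and each satisfies a nonsingular system (14) with $\alpha>0$. In particular, the rows of $A_J$ are independent. Near $x+A_J^T\alpha$, the map $\phi$ is then the projection onto $\{y:A_Jy=b_J\}$. Hence (6) is affine near each equilibrium.

If $x$ is not a local minimizer, the equilibrium is unstable by (b). The stable subspace of its linearization is therefore proper. Any trajectory converging to this equilibrium lies in the corresponding affine subspace at some integer time. The flow maps are bi-Lipschitz, so the initial states of such trajectories form a null set.

By (a), almost every trajectory thus tends to a local minimizer. This minimizer is strict: nearby feasible points with the same value would also be local minimizers, whereas there are only finitely many KKT points. ∎

**Remark 3.1.** Condition (9) can be met for every polyhedral instance. Multiplying the edge weights by $t$ and each pair $(C_i,d_i)$ by $\sqrt t$ multiplies $\kappa$ by $t$, and leaves the problem, $\ell$ and $\sigma$ unchanged. The threshold does not involve the skew part of $L$ or the initial state.

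**Remark 3.2.** By (3), every KKT point gives an equilibrium. Under the hypotheses of Theorem 3, the network therefore finds a global minimizer from every admissible state if and only if every KKT point is a global minimizer. This holds, for instance, if $\sum_iQ_i$ is positive semi-definite on $\bigcap_i\ker C_i$.

### 3.3 Consensus Analysis for General Convex Sets

For nonpolyhedral sets, a multiplier in (3) need not exist. An example is given by two discs that touch externally, with the gradient at the common point tangent to both. The proof in [1] starts from a multiplier, while the proof below does not use one.

**Theorem 4.** *Let the graph be connected and undirected, let the $\Omega_i$ be closed and convex, and let (1) be feasible. If $Q+C^TC+L$ is positive definite, then along every admissible trajectory of (5) the agents reach consensus at the unique optimal solution of (1).*

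Since $2(Q+S)=(2Q+S)+S$, the condition of [1] implies this one.

**Proof.** Here $M=S$. The matrix $Q$ is positive definite on $\mathcal K$, so the optimal solution exists and is unique. Translate it to the origin.

Put $H=Q+S$. Choose $\tau\in(0,1]$ and $\gamma\in(0,\kappa/4]$ such that $B=H-\frac\tau2I\succeq4\gamma I$. Let $\beta=(2-\tau)/\tau$, and let $\bar y$ solve $\dot{\bar y}=\tau(y-\bar y)$ with $\bar y(0)=y(0)$. Define

$$
\begin{gathered}
\delta=y-\bar y,\qquad w=\bar y+\tfrac\tau2\delta,\qquad h=u-w,\\
\xi=(I-H)y-q-\zeta,\qquad \nu=\xi-u,\\
\bar\nu=(I-H)\bar y-q-\zeta+\tau^{-1}S\bar y-w .
\end{gathered}
$$

Then $u=\phi(\xi)$ and $\nu\in N_\Omega(u)$. Differentiation gives

$$
\begin{gathered}
\dot w=\tau h,\qquad \dot\delta=2(h-\delta),\qquad \dot\xi=(I-H)\dot y-Sy,\\
\dot{\bar\nu}=(I-H)\dot{\bar y}-S\bar y-\tau h=\tau(\nu-\bar\nu).
\end{gathered}
$$

Since $y+\beta\bar y=2w/\tau$, we obtain

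$$\dot\xi+\beta\dot{\bar\nu}=-2Bh-\tfrac2\tau Sw. \tag{15}$$

Let

$$\Psi=\max_{x\in\Omega}\Big\{\langle\bar\nu,x\rangle-\frac\gamma2\|x-w\|^2\Big\},$$

and write the maximizer as $w+e$. Then $\bar\nu-\gamma e\in N_\Omega(w+e)$, so monotonicity gives $\langle\nu-\bar\nu+\gamma e,h-e\rangle\ge0$. Therefore

$$
\begin{aligned}
\dot\Psi&=\langle\dot{\bar\nu},w+e\rangle+\tau\gamma\langle e,h\rangle\\
&\le\langle\dot{\bar\nu},u\rangle+\tau\gamma\big(2\langle e,h\rangle-\|e\|^2\big)\\
&\le\langle\dot{\bar\nu},u\rangle+\tau\gamma\big(2\|h\|^2-\tfrac12\|e\|^2\big).
\end{aligned}\tag{16}
$$

Consider

$$W=\psi_\Omega(\xi)+\beta\Psi+\tfrac1\tau w^T\big(B+\tfrac1\tau S\big)w+\gamma\|\delta\|^2 .$$

As $0\in\Omega$, we have $\psi_\Omega\ge0$ and $\Psi\ge-\frac\gamma2\|w\|^2$. Thus

$$W\ge3\gamma\|w\|^2+\gamma\|\delta\|^2. \tag{17}$$

Now use (15), (16), $u=w+h$ and $1\le\beta\tau\le2$. The cross terms in $w$ and $h$ cancel, leaving

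$$\dot W\le-2h^TBh-\tfrac2\tau w^TSw+6\gamma\|h\|^2-\tfrac\gamma2\|e\|^2-2\gamma\|\delta\|^2\le-\tfrac\gamma2D,$$

where $D=\|h\|^2+\|e\|^2+\|\delta\|^2+\|w^\perp\|^2$. Hence $W$ is nonincreasing, $w$ is bounded, and $D$ is integrable.

The points $y$, $\bar y$, $u$ and $w+e$ lie within $\sqrt D$ of $w$. Their components in $\mathcal K^\perp$ thus have norm at most $2\sqrt D$. From $\dot\zeta=Sy$ and the Cauchy-Schwarz inequality, $\|\zeta(t)\|=O(\sqrt t)$.

Since $D$ is integrable, we can choose $t_j\to\infty$ such that $t_jD(t_j)\to0$ and $w(t_j)\to x$. Then $x\in X$. Along this sequence,

$$\langle\zeta,u\rangle\to0,\quad\langle\zeta,w+e\rangle\to0,\quad\nu+\zeta\to-\nabla f(x),\quad\bar\nu+\zeta\to-\nabla f(x).$$

So both $\langle\nu,u\rangle$ and $\langle\bar\nu,w+e\rangle$ tend to $-x^TQx-q^Tx$.

We have $\langle\nu,u\rangle\ge0$ because $0\in\Omega$, and $q^Tx\ge0$ because the origin is optimal. Hence $x^TQx\le0$, which forces $x=0$. The identities

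$$\psi_\Omega(\xi)=\langle\nu,u\rangle+\tfrac12\|u\|^2,\qquad\Psi=\langle\bar\nu,w+e\rangle-\tfrac\gamma2\|e\|^2$$

now show that $W(t_j)\to0$. By monotonicity $W(t)\to0$, and (17) gives $y=w+(1-\frac\tau2)\delta\to0$. ∎

## 4 Illustrative Examples

**Example 1 (limits of the conditions).** Take any connected undirected graph, with $n=1$ and no equality constraints. Let $L'$ be $L$ without its first row and column. Let $\lambda>0$ be the smallest eigenvalue of $L'$, with eigenvector $e'$, and put $e=(0,e')$. For $R\in\mathbb R$ choose

$$f_1(x)=\tfrac R2x^2+x,\quad\Omega_1=[0,1];\qquad f_i(x)=-\tfrac\lambda2x^2,\quad\Omega_i=[-1,1]\quad(i\ge2).$$

With $\omega=\sqrt{2\lambda}$ and small $\epsilon>0$, the functions

$$y(t)=\epsilon\cos(\omega t)\,e,\qquad z(t)=\frac\epsilon\omega\sin(\omega t)\,Le$$

form an admissible solution of (5). Indeed, agent 1 projects a number $-1+O(\epsilon)$ and stays at $0$. Each agent $i\ge2$ projects $y^i-z^i\in(-1,1)$, so its equation reduces to $\dot y^i=-2z^i$, which holds. This solution is periodic and does not converge to consensus. It has two consequences.

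- On the complete graph with unit weights, $\lambda=1$ and $\kappa=m$. With $R=-1$ we have $\ell=1$, and Remark 2.1 allows $\sigma^2=m$. For $\ell\le1$, Theorem 3 gives convergence when $\kappa\ge896\sigma^2$, whereas $\kappa\ge\sigma^2$ is not sufficient. For boxes, the worst-case threshold therefore has exact order $m$.
- For any $\theta>1$, the matrix $\theta L'-\lambda I$ is positive definite, and so is $Q+\theta L$ when $R$ is large. Thus, on every connected undirected graph, the coefficient of $L$ in Theorem 4 cannot be increased.

**Example 2 (concave minimization on a one-way ring).** Let three agents form a directed cycle with common weight $a$, so that $\kappa=3a/2$. Take $f_i(x)=-\frac12\|x\|^2$ on $\mathbb R^n$. Let the $\Omega_i$ be bounded boxes, possibly different, each containing the origin in its interior.

The matrix $Q$ is negative definite, so the condition of [1] fails for every choice of weights, even on an undirected graph. Each coordinate of a KKT point is either zero or an endpoint of the common interval. There are thus $3^n$ KKT points, of which the $2^n$ vertices are the local minimizers.

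For $a\ge1792$, in every dimension $n$, Theorem 3 shows that each admissible trajectory converges exponentially to one of the KKT points. The stable equilibria are exactly those at the vertices.

## 5 Conclusion

With polyhedral local sets and sufficiently strong coupling, the network of Zhao and Liu needs neither convexity nor two-way links. On strongly connected balanced digraphs it converges exponentially to a KKT point, and generically to a strict local minimizer. With general convex sets and undirected graphs, it finds the global optimum when $Q+C^TC+L$ is positive definite.

Theorem 3 does not guarantee global optimality in the presence of nonoptimal KKT points, and its threshold depends on global data. Problems that are nonconvex on a nonpolyhedral feasible set are not covered by either theorem.

## Appendix

### A. Graph Theory

The weight $a_{ij}$ is positive if agent $i$ receives information from agent $j\ne i$, and is zero otherwise. The Laplacian $L_m$ has off-diagonal entries $-a_{ij}$ and zero row sums. The graph is *weight-balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$, that is, if $\mathbf 1^TL_m=0$. It is *strongly connected* if directed paths join all ordered pairs of agents.

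### B. Projection Operator

Let $Y$ be nonempty, closed and convex. Its normal cone at $x\in Y$ is

$$N_Y(x)=\{\nu:\langle\nu,x'-x\rangle\le0\text{ for all }x'\in Y\}.$$

The map $N_Y$ is monotone, and $x=P_Y(\xi)$ if and only if $\xi-x\in N_Y(x)$. The projection $P_Y$ is monotone and nonexpansive, and it is piecewise affine if $Y$ is polyhedral. It is the gradient of

$$\psi_Y(\xi)=\max_{x\in Y}\big\{\langle\xi,x\rangle-\tfrac12\|x\|^2\big\},$$

and the maximum is attained at $P_Y(\xi)$.

We also use Hoffman's bound [16]. For each matrix $A$ there is $K$ such that

$$\operatorname{dist}(x,\{x':Ax'\le b\})\le K\|(Ax-b)_+\|$$

for all $x$ and all $b$ for which the set is nonempty.

### C. Piecewise Affine Systems

The next lemma combines the error-bound arguments of Robinson [17] and Luo and Tseng [18] with the stability argument of Absil and Kurdyka [19].

**Lemma 5.** *Let $F$ be a continuous piecewise affine vector field on a Euclidean space, with zero set $Z$. Let $\Phi$ be bounded below and have a Lipschitz gradient that vanishes on $Z$. Suppose that $\langle\nabla\Phi,F\rangle\le-K_0\|F\|^2$ with $K_0>0$. Then there is $\rho>0$ such that each solution of $\dot\chi=F(\chi)$ converges to a point of $Z$ with error $O(e^{-\rho t})$. A point of $Z$ is Lyapunov stable if and only if it is a local minimizer of $\Phi$.*

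**Proof.** Cover the space by finitely many polyhedra on which $F$ is affine. On a polyhedron that misses $Z$, the norm of $F$ is bounded away from zero, because the image is closed. On the others, Hoffman's bound applies.

So whenever $\|F(\chi)\|$ is small enough, there is $\chi'\in Z$ with $\|\chi-\chi'\|\le K_1\|F(\chi)\|$. As $\nabla\Phi(\chi')=0$, this gives $|\Phi(\chi)-\Phi(\chi')|\le K_2\|F(\chi)\|^2$.

The set $Z$ is a finite union of convex sets, and $\Phi$ is constant on each. Hence $\Phi(Z)$ is finite. It follows that, for each real $\Phi_0$,

$$|\Phi(\chi)-\Phi_0|\le K_2\|F(\chi)\|^2 \tag{18}$$

whenever $\|F(\chi)\|$ and $|\Phi(\chi)-\Phi_0|$ are both small enough.

A nonconstant solution never meets $Z$, so $\Phi$ strictly decreases along it. While (18) holds and $\Phi>\Phi_0$, we have

$$\frac d{dt}(\Phi-\Phi_0)\le-\frac{K_0}{K_2}(\Phi-\Phi_0),\qquad\frac d{dt}\sqrt{\Phi-\Phi_0}\le-\frac{K_0}{2\sqrt{K_2}}\|\dot\chi\|. \tag{19}$$

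Along any solution, $\|F\|^2$ is integrable. Its derivative is integrable too, since $F$ is Lipschitz. Thus $F\to0$. Taking $\Phi_0=\lim_{t\to\infty}\Phi$ in (19) proves convergence, with $\rho=K_0/(2K_2)$.

Let $\chi_0\in Z$ be a local minimizer, and take $\Phi_0=\Phi(\chi_0)$. Choose an open ball around $\chi_0$ on which (18) holds and $\Phi\ge\Phi_0$. By (19), the length of a trajectory before it leaves this ball is at most a constant times $\sqrt{\Phi(\chi(0))-\Phi_0}$. This proves stability.

Conversely, let $\chi_0$ be stable. Solutions starting near it converge to nearby points of $Z$. At those points $\Phi=\Phi(\chi_0)$, because $\Phi(Z)$ is finite. Since $\Phi$ is nonincreasing along solutions, $\Phi\ge\Phi(\chi_0)$ near $\chi_0$. ∎
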